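# Reusing One-shot Surrogates in PDE-constrained Optimization Under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-shot methods train a surrogate of the state for a single control, in the hope that it can be much smaller than a surrogate for all controls. For linear state equations, we determine how large this saving can be and how often the training has to be repeated. Suppose that every state and every adjoint state can be approximated to accuracy $\varepsilon$ with $n$ features of the random parameter, chosen separately for each right-hand side. We prove that the frozen features of $O(n)$ one-shot surrogates, of any architecture, serve all controls to accuracy $O(\varepsilon)$. In particular, $O(n^2)$ features suffice. An arbitrary sequence of controls forces only $O(n\log(1/\varepsilon))$ trainings. All three orders are attained by a one-dimensional diffusion equation. For adaptive polynomial expansions, a single index set of size $2n$ suffices.

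**Keywords.** Surrogate Learning, Optimization under Uncertainty, Low-rank Approximation, Transfer Learning

## 1 Introduction

Optimal control of a PDE with random coefficients requires the state for many parameters and many controls, and training a surrogate for all of them in advance is expensive. Guth, Schillings and Weissmann [14] therefore optimize the control and the surrogate together, coupling them through a penalty on the residual. Their surrogate has to be accurate for one control only. In their conclusions they express the hope that it can consequently be smaller.

The price is that a new target state has a new optimal control, which seems to call for a new training. We ask about both sides of this trade. *How much smaller can a one-shot surrogate be? If the surrogates of earlier problems are kept, how many trainings are needed before no further one is?*

At first sight there need not be any bound. The control space is infinite-dimensional, and the hidden layers learned for different controls may be unrelated. We show that both questions are governed by one number, the rank needed for a single state or adjoint state. The bounds require no smoothness or compactness. They do not depend on the number of random parameters, the spatial discretization or the architecture.

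### 1.1 Literature Overview

Polynomial approximation of parametric PDEs is surveyed in [8]. Freely chosen features can be far more efficient than polynomials, see [2, 3]. These works compare approximation formats for a given right-hand side. We compare features chosen after the right-hand side is known with features chosen before.

Reusing frozen features in neural PDE solvers is proposed in [9, 19], and a library of trained models is enriched by a residual indicator in [5]. Bounds on the number of enrichments are known in lifelong learning [4, 6] and for greedy reduced bases [10]. They start from a low-dimensional space that approximates all tasks. Here the existence of such a space is a conclusion. Moreover, its dimension can be of order $n^2$, so a bound in terms of that dimension would not give our counts.

Our tools have the following origins.

- Flanders [13] showed that a linear space of matrices of rank at most $n$ is supported, in suitable bases, on $n$ rows and $n$ columns. Counterparts for Schatten classes are the noncommutative Maurey factorizations [16, 18], and [18] also exploits subharmonicity. Lemma 4.1 is an auxiliary statement of this type, which we prove in the form we need.
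- Counting updates by a determinant is standard in online learning [1], and the exchange step in Theorem 5.3 comes from optimal design [12].
- Theorem 5.5 combines Maurey's minimax argument [17] with the comparison of linear and nonlinear Gaussian approximation in [15, Proposition 7.1].

### 1.2 Outline of the paper

Suppose that $n$ features give accuracy $\varepsilon$ for each individual state and adjoint state, and let $L$ bound the solution operator. Our contributions are the following.

- Along any sequence of controls, the features learned so far miss the accuracy $60\varepsilon$ at most $12n\log_2(1+L^2/\varepsilon^2)$ times (Theorem 5.1).
- Whatever features the training returns, those of $24n$ suitable controls serve all controls with accuracy $28\varepsilon$ (Theorem 5.3). Also, $24n^2$ freely chosen features give accuracy $7\varepsilon$ (Theorem 4.2).
- The orders $n\log(1/\varepsilon)$, $n$ and $n^2$ are optimal within the elliptic model class of [14] (Theorem 6.1). Thus one-shot learning can save a square root in the number of features, and no more.
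- For polynomial expansions, tailoring the index set to the optimal control does not improve the worst-case algebraic rate (Theorem 5.5).

Sections 2 and 3 fix the setting. Section 4 derives the structure of the solution operator, which Section 5 uses to prove the main results. Section 6 contains the lower bounds, and Section 7 concludes.

## 2 PDE-constrained Optimization Under Uncertainty

Let $(U,\mu)$ be a probability space with expectation $\mathbb E$, and let $Z,V,W',\mathfrak J$ be real separable Hilbert spaces. Let $A(y):V\to W'$ be measurable in $y$, with $\|A(y)\|\le a_{\max}$ and $\|A(y)^{-1}\|\le 1/a_{\min}$. Let $\mathcal B:Z\to W'$ and $\mathcal Q:V\to\mathfrak J$ be bounded and linear. The state of a control $z$ is $S(\cdot)z$, where

$$S(y):=A(y)^{-1}\mathcal B,\qquad \|S(y)\|\le L .$$

For a target $u_0\in\mathfrak J$ and $\alpha>0$, the optimal control $z^*$ minimizes

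$$\hat J(z)=\tfrac12\mathbb E\|\mathcal QS(y)z-u_0\|^2+\tfrac\alpha2\|z\|^2 .$$

The penalized risk minimization (pRM) problem of [14] is to minimize

$$F_\lambda(z,u)=\tfrac12\mathbb E\|\mathcal Qu-u_0\|^2+\tfrac\alpha2\|z\|^2+\tfrac\lambda2\mathbb E\|Au-\mathcal Bz\|^2 \tag{1}$$

over controls $z$ and surrogates $u\in L^2_\mu(U,V)$.

### 2.1 Example

The model problem is $-\nabla\cdot(a(y)\nabla u)=z$ on a bounded domain $D$, with $V=W=H^1_0(D)$ and $Z=L^2(D)$ or $Z=H^{-1}(D)$. The coefficient $a(y)=a_0+\sum_jy_j\psi_j$ is uniformly positive, $\sum_j\|\psi_j\|_{L^\infty}<\infty$, and the $y_j$ are independent and uniform on $[-1,1]$.

### 2.2 Optimality conditions

The optimal control solves

$$\big(\alpha I+\mathbb E[S^*\mathcal Q^*\mathcal QS]\big)z^*=\mathbb E[S]^*\mathcal Q^*u_0,$$

so it depends linearly on $u_0$. Suppose that $\mathcal B$ and $\mathcal Q$ are boundedly invertible, as in the abstract setting of [14], and that $W=V$ with $A(y)$ symmetric and uniformly coercive. Then $\mathbb E[A^{-1}]$ is coercive, and $u_0\mapsto z^*$ is an isomorphism. In this case every control is optimal for a target of comparable norm.

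## 3 Surrogates

Put $Y=L^2_\mu(U)$. A *feature space* is a finite-dimensional subspace $\Phi\subset Y$. Its surrogates form the space $V\otimes\Phi$ of sums $\sum_kv_k\varphi_k(y)$ with $v_k\in V$ and $\varphi_k\in\Phi$. This covers truncated polynomial expansions and low-rank models. It also covers the neural networks of [14], where $\Phi$ is spanned by the constant function and the outputs of the last hidden layer.

We write $\Pi_\Phi$ for the orthogonal projection onto $\Phi$, $E_\Phi=I-\Pi_\Phi$, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. States and adjoint states are represented by the operators

$$M_z\varphi=\mathbb E[\varphi\,Sz],\qquad M'_v\varphi=\mathbb E[\varphi\,S^*v],\qquad z\in Z,\ v\in V,\ \varphi\in Y .$$

They satisfy $\|M_z\|_2\le L\|z\|$ and

$$M_z^*v=\langle S(\cdot)z,v\rangle=(M'_v)^*z. \tag{2}$$

The error of $\Phi$ at the control $z$ is

$$d(z,\Phi):=\operatorname{dist}_{L^2_\mu(U,V)}\big(S(\cdot)z,\;V\otimes\Phi\big)=\|M_zE_\Phi\|_2 .$$

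We compare the two quantities

$$e_n^{\rm one}(S)=\sup_{\|z\|\le1}\ \inf_{\dim\Phi\le n}d(z,\Phi),\qquad e_m^{\rm all}(S)=\inf_{\dim\Phi\le m}\ \sup_{\|z\|\le1}d(z,\Phi).$$

The inner infimum on the left is the Hilbert–Schmidt distance from $M_z$ to the operators of rank at most $n$.

**Assumption 3.1.** The numbers $n\ge1$ and $\varepsilon>0$ satisfy $e_n^{\rm one}(S)\le\varepsilon$ and $e_n^{\rm one}(S^*)\le\varepsilon$.

**Remark 3.2.** The two conditions coincide if $S(y)$ is self-adjoint. In Subsection 2.1 this holds for $Z=H^{-1}(D)$, identified with $V$. It also holds for $Z=L^2(D)$ if states are measured in $L^2(D)$. For symmetric $A(y)$ and boundedly invertible $\mathcal B$, we have $e_n^{\rm one}(S^*)\le\|\mathcal B\|\|\mathcal B^{-1}\|e_n^{\rm one}(S)$. In general the condition on $S^*$ cannot be dropped, see Remark 6.2.

## 4 Compression analysis

We first show that a linear family of nearly low-rank operators is concentrated on a few common rows and columns. We then apply this to states and adjoint states together.

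### 4.1 Common rows and columns

We use Stegall's principle [7, Chapter 1, Theorem 4.1]. If $f$ is continuous and bounded above on a nonempty closed bounded subset of a real Hilbert space, then $f+\langle p,\cdot\rangle$ attains its maximum there for a dense set of vectors $p$.

**Lemma 4.1.** *Let $H,X,Y$ be real Hilbert spaces, $\varepsilon>0$, and $T$ a bounded linear map from $H$ into the Hilbert–Schmidt operators $Y\to X$. Suppose that every $Th$ is within Hilbert–Schmidt distance $\varepsilon\|h\|$ of an operator of rank at most $n$. Then there are orthogonal projections $P$ and $\Pi$ of rank at most $3n$ such that*

$$\|(I-P)(Th)(I-\Pi)\|_2^2\le20\varepsilon^2\|h\|^2\qquad\text{for all }h\in H .$$

*Proof.* Complexify all spaces. For $h=h_1+ih_2$, approximating $Th_1$ and $Th_2$ separately shows that the singular values of $Th$ satisfy

$$\sum_{j>2n}s_j(Th)^2\le\varepsilon^2\|h\|^2. \tag{3}$$

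Consider the continuous function

$$f(h)=\log\det\big(I+(Th)^*Th\big)-5\varepsilon^2\|h\|^2 .$$

By (3), $f(h)\le2n\log(1+\|T\|^2\|h\|^2)-4\varepsilon^2\|h\|^2$. Choose $R$ such that $f<-4$ on the sphere of radius $R$. For some $p$ with $\|p\|R\le4$, the function $f+\operatorname{Re}\langle p,\cdot\rangle$ has a maximizer $h_0$ on the ball of radius $R$. Since $f(0)=0$, the maximizer is interior. Put $M=Th_0$.

*First variation.* Differentiating along $t\mapsto th_0$ at $t=1$ and using (3) gives

$$10\varepsilon^2\|h_0\|^2=2\sum_j\frac{s_j(M)^2}{1+s_j(M)^2}+\operatorname{Re}\langle p,h_0\rangle\le4n+2\varepsilon^2\|h_0\|^2+4 .$$

Hence

$$\varepsilon^2\|h_0\|^2\le(n+1)/2. \tag{4}$$

*Second variation.* Fix $h$, and put $N=Th$ and $G=(I+M^*M)^{-1}$. Replacing $M$ by $M+\zeta N$, with $\zeta\in\mathbb C$, changes the log-determinant by

$$\log\det(I+K)=\operatorname{Tr}K-\tfrac12\operatorname{Tr}K^2+O(|\zeta|^3),$$

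where

$$K=G^{1/2}\big(\zeta M^*N+\bar\zeta N^*M+|\zeta|^2N^*N\big)G^{1/2}.$$

The mean of this change over the circle $|\zeta|=\rho$ is

$$\rho^2\operatorname{Tr}\big(G^{1/2}N^*(I-MGM^*)NG^{1/2}\big)+O(\rho^3).$$

The remaining terms of $f+\operatorname{Re}\langle p,\cdot\rangle$ change on average by $-5\varepsilon^2\rho^2\|h\|^2$. Since $I-MGM^*=(I+MM^*)^{-1}$, maximality yields

$$\|(I+MM^*)^{-1/2}N(I+M^*M)^{-1/2}\|_2^2\le5\varepsilon^2\|h\|^2. \tag{5}$$

*Real projections.* Write $M=M_1+iM_2$. The real operator $[M_1,M_2]:Y\oplus Y\to X$ is within $\varepsilon\|h_0\|$ of rank $2n$. By (4), its $(3n+1)$-st singular value is at most $1/\sqrt2$. Let $P$ project onto its first $3n$ left singular vectors. As $M\varphi=[M_1,M_2](\varphi,i\varphi)$, we obtain $\|(I-P)M\|\le1$, and thus

$$\|(I-P)(I+MM^*)^{1/2}\|^2\le2.$$

The same argument for $M^*$ gives a real projection $\Pi$ with $\|(I+M^*M)^{1/2}(I-\Pi)\|^2\le2$. Combining these two bounds with (5) proves the lemma. ∎

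### 4.2 From one control to all controls

**Theorem 4.2.** *Under Assumption 3.1 there are subspaces $\Phi\subset Y$ and $Z_0\subset Z$, each of dimension at most $6n$, such that*

$$d(z,\Phi)\le7\varepsilon\|z\|\qquad\text{for all }z\perp Z_0. \tag{6}$$

*Moreover, $e^{\rm all}_{24n^2}(S)\le7\varepsilon$.*

*Proof.* Apply Lemma 4.1 to $z\mapsto M_z$ and to $v\mapsto M'_v$. Let $\Phi$ be the sum of the ranges of the two resulting projections on $Y$. We obtain projections $P$ on $V$ and $P'$ on $Z$, of rank at most $3n$, with

$$\|(I-P)M_zE_\Phi\|_2^2\le20\varepsilon^2\|z\|^2,\qquad\|(I-P')M'_vE_\Phi\|_2^2\le20\varepsilon^2\|v\|^2. \tag{7}$$

Let $(v_i)$ be an orthonormal basis of $\operatorname{ran}P$. By (2), for $z\in\ker P'$,

$$\|PM_zE_\Phi\|_2^2=\sum_i\|E_\Phi(M'_{v_i})^*(I-P')z\|^2 .$$

By (7), this quadratic form on $\ker P'$ has trace at most $60n\varepsilon^2$. Let $Z_0$ be spanned by its first $3n$ eigenvectors and by $\operatorname{ran}P'$. Then

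$$\|PM_zE_\Phi\|_2^2\le20\varepsilon^2\|z\|^2\qquad\text{for }z\perp Z_0. \tag{8}$$

Adding the first inequality in (7) proves (6).

Now let $(w_j)$ be an orthonormal basis of $Z_0$, and put $\tilde\Phi=\Phi+\operatorname{span}\{M_{w_j}^*v_i\}$. Its dimension is at most $6n+18n^2\le24n^2$, and $PM_zE_{\tilde\Phi}=0$ for $z\in Z_0$. With $\tilde\Phi$ in place of $\Phi$, (8) therefore holds for all $z$, and (7) remains valid. Thus $d(z,\tilde\Phi)^2\le40\varepsilon^2\|z\|^2$. ∎

## 5 Pooling of one-shot surrogates

The features in Theorem 4.2 are abstract, and a given architecture need not be able to represent them. We now use only the features that the training returns. Nothing is assumed about them beyond their accuracy at the control for which they were trained.

> **Algorithm 1.** Pooling of frozen features.
>
> **Require:** a tolerance $\varepsilon$ and controls $z_1,z_2,\dots$ with $\|z_k\|\le1$. Set $\Psi_0=\{0\}$.
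>
> **For** $k=1,2,\dots$
> 1. If $d(z_k,\Psi_{k-1})\le60\varepsilon$, set $\Psi_k=\Psi_{k-1}$.
> 2. Otherwise, train features $\Phi_k$ with $d(z_k,\Phi_k)\le\varepsilon$ and set $\Psi_k=\Psi_{k-1}+\Phi_k$.

**Theorem 5.1.** *Let Assumption 3.1 hold. For any feature spaces $\Psi_0\subset\Psi_1\subset\cdots$ and any controls with $\|z_k\|\le1$, the number of indices $k$ such that*

$$d(z_k,\Psi_{k-1})>60\varepsilon\quad\text{and}\quad d(z_k,\Psi_k)\le\varepsilon \tag{9}$$

*is at most $12n\log_2(1+L^2/\varepsilon^2)$. In particular, this bounds the number of trainings in Algorithm 1, even for adaptively chosen controls.*

*Proof.* Take $\Phi$ and $Z_0$ from Theorem 4.2, and put $\gamma=L/\varepsilon$. Let $\mathcal N$ be the space of Hilbert–Schmidt operators $N:Y\to V$ with $N=N\Pi_\Phi$. To a feature space $\Psi$ we attach two quadratic forms, which we identify with their operators:

$$G_\Psi(\varphi)=\|\varphi\|^2+\gamma^2\|E_\Psi\varphi\|^2,\qquad\varphi\in\Phi,$$

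$$H_\Psi(z)=\|z\|^2+\varepsilon^{-2}\min_{N\in\mathcal N}\Big(\|(M_z-N)E_\Psi\|_2^2+\gamma^{-2}\|N\|_2^2\Big),\qquad z\in Z_0 .$$

The first measures how much of $\Phi$ the pool misses. The second measures what it misses of the states of $Z_0$, apart from $\Phi$. Both decrease as $\Psi$ grows, and both lie between $I$ and $(1+\gamma^2)I$. Hence

$$1\le\det G_\Psi\,\det H_\Psi\le(1+\gamma^2)^{12n}.$$

It suffices to show that this product is at least halved whenever (9) holds. We use the following fact. If $G\ge G'>0$ and $\operatorname{Tr}(XGX^*)\ge2\operatorname{Tr}(XG'X^*)$ for some $X\ne0$, then $\det G\ge2\det G'$. Indeed, all eigenvalues of $G'^{-1/2}GG'^{-1/2}$ are at least $1$, and the largest is at least $2$.

Suppose that (9) holds, and write $\Psi=\Psi_{k-1}$, $\Psi'=\Psi_k$ and $z=z_k$. Split $z=z'+z''$ with $z'\in Z_0$ and $z''\perp Z_0$. With $N''=M_{z''}\Pi_\Phi$, (6) gives

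$$M_z=M_{z'}+N''+R,\qquad\|N''\|_2\le\gamma\varepsilon,\qquad\|R\|_2\le7\varepsilon .$$

Thus $\|(M_{z'}+N'')E_{\Psi'}\|_2\le8\varepsilon$. The choice $N=-N''$ shows that $H_{\Psi'}(z')\le1+64+1=66$.

If $H_\Psi(z')\ge132$, then $\det H_\Psi\ge2\det H_{\Psi'}$, as required.

Otherwise there is $N'\in\mathcal N$ with $\|(M_{z'}-N')E_\Psi\|_2\le12\varepsilon$ and $\|N'\|_2\le12\gamma\varepsilon$. The operator $N=N'+N''$ then satisfies

$$\|N\|_2\le13\gamma\varepsilon,\qquad\|(M_z-N)E_{\Psi'}\|_2\le\|(M_z-N)E_\Psi\|_2\le19\varepsilon .$$

By (9), $\|NE_\Psi\|_2>41\varepsilon$ and $\|NE_{\Psi'}\|_2\le20\varepsilon$. Consequently,

$$\operatorname{Tr}(NG_\Psi N^*)>41^2\gamma^2\varepsilon^2>2(13^2+20^2)\gamma^2\varepsilon^2\ge2\operatorname{Tr}(NG_{\Psi'}N^*),$$

and so $\det G_\Psi\ge2\det G_{\Psi'}$. ∎

**Remark 5.2.** (i) The test in Algorithm 1 does not require the exact state. The least-squares residual $\min_{u\in V\otimes\Psi}\|Au-\mathcal Bz\|_{L^2_\mu(U,W')}$ lies between $a_{\min}d(z,\Psi)$ and $a_{\max}d(z,\Psi)$. Training only when it exceeds $60a_{\max}\varepsilon$ gives the same count, with accuracy $60\varepsilon a_{\max}/a_{\min}$. If we keep supplying controls that fail this test, then within that count we reach a pool that passes it for all controls in the unit ball.

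(ii) Let $(z_k,u_k)$ be computed solutions of (1) for arbitrary targets, with $\|z_k\|\le1$ and residual norm at most $a_{\min}\varepsilon$. Theorem 5.1 applies to their accumulated features. For all but $12n\log_2(1+L^2/\varepsilon^2)$ indices $k$, the earlier features already represent the state of $z_k$ to accuracy $60\varepsilon$.

### 5.1 Extension to selected controls

If the controls may be selected, the logarithm disappears.

**Theorem 5.3.** *Let Assumption 3.1 hold. Suppose that each $z$ with $\|z\|\le1$ is assigned a feature space $\Phi(z)$ with $d(z,\Phi(z))\le\varepsilon$. Then there is a sum $\Psi$ of at most $24n$ of these spaces such that*

$$d(z,\Psi)\le28\varepsilon\|z\|\qquad\text{for all }z\in Z .$$

*Proof.* Take $\Phi$ and $Z_0$ from Theorem 4.2, and put $r=6n$. For $z\perp Z_0$, let $N_z=M_z\Pi_\Phi$ and $G_z=N_z^*N_z$. We first find $z_1,\dots,z_{2r}$ in the unit ball of $Z_0^\perp$ such that

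$$G_z\le3\|z\|^2G\quad\text{for all }z\perp Z_0,\qquad G:=\sum_{k=1}^{2r}G_{z_k}. \tag{10}$$

We work on the span of the ranges of all $G_z$, which has dimension at most $r$. If it is trivial, so is (10). Otherwise $\det G$ has a finite positive supremum over all such tuples, and we choose a tuple attaining at least half of it.

Since $\sum_k\operatorname{Tr}(G^{-1}G_{z_k})\le r$, some $k$ has $\operatorname{Tr}(G^{-1}G_{z_k})\le1/2$. Then $G'=G-G_{z_k}\le G$ satisfies $\det G'\ge\frac12\det G$. For $z\perp Z_0$ with $\|z\|\le1$, it follows that

$$2\det G\ge\det(G'+G_z)\ge\det G'\,\big(1+\operatorname{Tr}(G'^{-1}G_z)\big)\ge\tfrac12\det G\,\big(1+\operatorname{Tr}(G^{-1}G_z)\big).$$

Thus $\operatorname{Tr}(G^{-1}G_z)\le3$, which proves (10).

Let $(w_j)$ be an orthonormal basis of $Z_0$. For an orthogonal projection $\Delta$ on $Y$, define

$$\Theta(\Delta)=\sum_j\|M_{w_j}\Delta\|_2^2+3\sum_k\|N_{z_k}\Delta\|_2^2 .$$

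This is additive over mutually orthogonal projections. Splitting $z$ along $Z_0\oplus Z_0^\perp$ and using (6), (10) and the Cauchy–Schwarz inequality, we get

$$\|M_z\Delta\|_2\le\Theta(\Delta)^{1/2}+7\varepsilon\qquad\text{for }\|z\|\le1. \tag{11}$$

Start with the sum $\Psi$ of the at most $3r$ spaces $\Phi(w_j)$ and $\Phi(z_k)$. By (6), $\|N_{z_k}E_\Psi\|_2\le8\varepsilon$, so

$$\Theta(E_\Psi)\le r\varepsilon^2+6r(8\varepsilon)^2=385r\varepsilon^2 .$$

As long as some unit vector $z$ has $d(z,\Psi)>28\varepsilon$, replace $\Psi$ by $\Psi'=\Psi+\Phi(z)$. The projection $\Delta=E_\Psi-E_{\Psi'}$ satisfies $\|M_z\Delta\|_2>27\varepsilon$. By (11), the step lowers $\Theta(E_\Psi)$ by $\Theta(\Delta)>400\varepsilon^2$. There are therefore fewer than $r$ steps, and at most $4r=24n$ spaces are used. ∎

For neural networks, the hidden layers of $24n$ one-shot networks can thus be placed side by side and frozen. Only the linear output layer then depends on the control.

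### 5.2 Application to the pRM problem

Once the pool serves all controls, (1) is a strongly convex quadratic problem for every target. A routine least-squares estimate gives the error of the resulting control.

**Lemma 5.4.** *Suppose that $d(z,\Psi)\le\delta\|z\|$ for all $z$. For $\lambda>0$, the minimizer $(z,u)$ of (1) over $Z\times(V\otimes\Psi)$ satisfies*

$$\|z-z^*\|\le C(\lambda^{-1}+\lambda\delta^2)\|u_0\|,$$

*where $C$ depends only on $\alpha$, $a_{\min}$, $a_{\max}$, $\|\mathcal B\|$ and $\|\mathcal Q\|$.*

*Proof.* All norms of functions of $y$ are $L^2_\mu$-norms. Strong convexity follows from $a_{\min}\|u\|\le\|Au-\mathcal Bz\|+\|\mathcal B\|\|z\|$.

Write $\mathcal Sz=S(\cdot)z$. Let $\mathcal S_\Psi z\in V\otimes\Psi$ minimize the residual, and put $\mathcal Rz=A\mathcal S_\Psi z-\mathcal Bz$. These maps are linear, with $\|\mathcal R\|\le a_{\max}\delta$ and $\|\mathcal S-\mathcal S_\Psi\|\le a_{\max}\delta/a_{\min}$. For $u=\mathcal S_\Psi z+w$, orthogonality gives $\|Au-\mathcal Bz\|^2=\|\mathcal Rz\|^2+\|Aw\|^2$.

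At the minimizer, comparison with $(0,0)$ gives $\|\mathcal Qu-u_0\|\le\|u_0\|$ and $\sqrt\alpha\|z\|\le\|u_0\|$. Stationarity in $w$ gives $\lambda a_{\min}^2\|w\|\le\|\mathcal Q\|\|u_0\|$. Stationarity in $z$ gives

$$\nabla\hat J(z)=(\mathcal S-\mathcal S_\Psi)^*\mathcal Q^*(\mathcal Qu-u_0)+\mathcal S^*\mathcal Q^*\mathcal Q(\mathcal Sz-u)-\lambda\mathcal R^*\mathcal Rz .$$

Hence $\alpha\|z-z^*\|\le\|\nabla\hat J(z)\|\le C(\delta+\lambda^{-1}+\lambda\delta^2)\|u_0\|$. Finally, $2\delta\le\lambda^{-1}+\lambda\delta^2$. ∎

With $\lambda=1/\varepsilon$, the pool of Theorem 5.3 therefore yields the optimal control of every target up to $O(\varepsilon\|u_0\|)$, without further nonconvex training.

### 5.3 Polynomial surrogate models

Suppose now that the features are selected from a countable orthonormal basis $(P_\nu)$ of $Y$, such as the Legendre polynomials. The next theorem needs no adjoint assumption. It applies to $z\mapsto S(\cdot)z$, and also to the map from the target $u_0$ to its optimal state.

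**Theorem 5.5.** *Let $h\mapsto\sum_\nu(T_\nu h)P_\nu$ be a bounded linear map from a real Hilbert space into $L^2_\mu(U,V)$. Suppose that each $h$ admits an index set $\Lambda(h)$ of size at most $n$ with $\sum_{\nu\notin\Lambda(h)}\|T_\nu h\|^2\le\varepsilon^2\|h\|^2$. Then for every $m\ge n$ there is one set $\Lambda$ of size at most $m$ such that, for all $h$,*

$$\sum_{\nu\notin\Lambda}\|T_\nu h\|^2\le\frac6\pi\Big(1-\frac n{m+1}\Big)^{-3}\varepsilon^2\|h\|^2 .$$

*In particular, $2n$ fixed terms give accuracy $4\varepsilon\|h\|$.*

*Proof.* The set $K$ of sequences with $p_\nu\in[0,1]$ and $\sum_\nu(1-p_\nu)\le n$ is convex, and compact in the product topology. On $K$ consider the continuous convex functions

$$f_h(p)=\sum_\nu p_\nu^3\|T_\nu h\|^2-\tfrac6\pi\varepsilon^2\|h\|^2 .$$

By Fan's theorem [11], such a family is simultaneously nonpositive at some point of $K$, provided each finite convex combination is nonpositive somewhere. By homogeneity in $h$, it suffices to treat finite sums $\sum_if_{h_i}$.

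Let $h=\sum_ig_ih_i$ with independent standard Gaussians $g_i$. Take for $\Lambda(h)$ the indices of the $n$ largest coefficients, breaking ties in a fixed order. Then $p_\nu=\mathbb P(\nu\notin\Lambda(h))$ defines a point of $K$.

A centered Gaussian $g$ and any event $\Omega$ satisfy $\mathbb E[g^2\mathbf 1_\Omega]\ge\frac\pi6\mathbb P(\Omega)^3\,\mathbb Eg^2$, because for unit variance the density of $|g|$ is at most $\sqrt{2/\pi}$. Applying this to each coordinate of $T_\nu h$ yields

$$\varepsilon^2\sum_i\|h_i\|^2\ge\mathbb E\sum_{\nu\notin\Lambda(h)}\|T_\nu h\|^2\ge\frac\pi6\sum_\nu p_\nu^3\sum_i\|T_\nu h_i\|^2 .$$

This says $\sum_if_{h_i}(p)\le0$. Hence some $p\in K$ has $f_h(p)\le0$ for all $h$. The set $\Lambda=\{\nu:1-p_\nu>n/(m+1)\}$ has the required properties. ∎

## 6 Lower bounds

We specialize Subsection 2.1 to $D=(0,1)$, with $\|v\|_V=\|v'\|_{L^2}$ and $Z=H^{-1}(D)$. Partition $D$ into intervals $I_j$ of lengths $h_j$, and let $a=1+\theta_jy_j$ on $I_j$, where $0<\theta_j\le1/2$. We may take $L=2$. That single states have low rank in this model is observed in [2, Example 2.2].

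**Theorem 6.1.** *Let $s\ge2$.*

*(i) For $s$ equal intervals and $\theta_j=1/2$, Assumption 3.1 holds with $n=2s$ and every $\varepsilon>0$. However, $e^{\rm all}_m(S)>0$ for $m<s(s-1)/2$.*

*(ii) For the same problem and $0<\varepsilon<1$, some run of Algorithm 1 performs $s\lfloor\log_{1000}(1/\varepsilon)\rfloor$ trainings.*

*(iii) For the fixed problem $h_j=\theta_j=2^{-j}$, $j\in\mathbb N$, we have*

$$e^{\rm one}_{2s+2}(S),\ e^{\rm one}_{2s+2}(S^*)\le2^{1-s},\qquad e^{\rm all}_m(S)\ge2^{-6s-7}\quad\text{for }m<s(s-1)/2 .$$

*Statements (i) and (iii) also hold for $Z=L^2(D)$.*

By (i), for any fixed $C$ and small enough $\varepsilon$, accuracy $C\varepsilon$ for all controls requires $n(n-2)/8$ features. It therefore requires at least $(n-2)/8$ one-shot spaces of dimension $n$. So the orders in Theorems 4.2 and 5.3 are optimal, and (ii) shows the same for Theorem 5.1. In problem (iii), each control needs $O(\log(1/\varepsilon))$ features, whereas all controls together need $\Theta(\log^2(1/\varepsilon))$.

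*Proof.* Put $b=1/a$, let $b_j$ be its value on $I_j$, and let $\beta=\int_Db\le2$. Since $|db_j/dy_j|\ge4\theta_j/9$, we have $\operatorname{Var}b_j\ge\theta_j^2/16$. The state of $z=-F'$, with $F\in L^2(D)$, is given by

$$u'=b(F-c),\qquad c(y)=\beta^{-1}\int_DbF. \tag{12}$$

*Single controls.* With $s$ intervals, (12) involves only the $2s$ features $b_j$ and $b_jc$. In (iii), replacing $a$ by $1$ on $\bigcup_{j>s}I_j$ leaves $s+1$ pieces. As $a\ge1/2$, it changes the state by at most $4\cdot2^{-s-1}\|z\|_{H^{-1}}$. The same bounds hold for $S^*$ by symmetry. They also hold for $Z=L^2$, since the embeddings $H_0^1\subset L^2\subset H^{-1}$ have norm at most one.

*All controls.* Suppose that $\dim\Phi<s(s-1)/2$ and $d(z,\Phi)\le\delta\|z\|_{L^2}$ for all $z\in L^2$. Put $h=\min_{j\le s}h_j$ and $\theta=\min_{j\le s}\theta_j$. Let $F$ be the hat function of height one on $I_i$, so that $\|z\|_{L^2}=2h_i^{-1/2}$. For $j\ne i$, (12) gives

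$$\int_{I_j}u'=-\tfrac12f_{ij},\qquad f_{ij}:=h_ih_jb_ib_j/\beta .$$

The functional $v\mapsto\int_{I_j}v'$ has norm at most one, so $\operatorname{dist}(f_{ij},\Phi)\le4h^{-1/2}\delta$ for $i<j\le s$.

By counting dimensions, there are coefficients with $\sum_{i<j\le s}c_{ij}^2=1$ such that $f=\sum c_{ij}f_{ij}$ is orthogonal to $\Phi$. Then $\|f\|\le4sh^{-1/2}\delta$. On the other hand, projecting $\beta f$ onto the orthogonal functions $(b_i-\mathbb Eb_i)(b_j-\mathbb Eb_j)$ gives

$$2\|f\|\ge\|\beta f\|\ge\Big(\sum_{i<j}c_{ij}^2h_i^2h_j^2\operatorname{Var}b_i\operatorname{Var}b_j\Big)^{1/2}\ge\frac{h^2\theta^2}{16}.$$

Thus $\delta\ge h^{5/2}\theta^2/(128s)$. This completes (i) and (iii) for both control spaces.

*Number of trainings.* Choose $F_j$ supported in $I_j$, with mean zero and unit $L^2$-norm. Then $z_j=-F_j'$ has unit norm, and its state is $b_jv_j$ with $\|v_j\|_V=1$. Let $\xi_{j,l}\in Y$ be orthonormal and orthogonal to $b_1,\dots,b_s$, and put $q=1000$.

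For $l=1,\dots,\lfloor\log_q(1/\varepsilon)\rfloor$ in turn, and for each $j\le s$, present the control $\varepsilon q^lz_j$. Let the training return the feature $b_j+q^{-l}\xi_{j,l}$, whose error is at most $\varepsilon$.

Consider any element of the pool before this step, and let $c_k$, $1\le k<l$, be its coefficients on the features $b_j+q^{-k}\xi_{j,k}$. By independence of the $b_i$ and the Cauchy–Schwarz inequality, its squared distance from $b_j$ is at least

$$\frac1{64}\Big(1-\sum_{k<l}c_k\Big)^2+\sum_{k<l}c_k^2q^{-2k}\ge\Big(64+\sum_{k<l}q^{2k}\Big)^{-1}\ge\frac{q^{2-2l}}{64}.$$

The error of the pool at the presented control is thus at least $\varepsilon q/8>60\varepsilon$. Every step triggers a training. ∎

**Remark 6.2.** Without the condition on $S^*$, there is no bound in terms of $n$. On $\ell^2(\mathbb N_0)$ with basis $(e_j)$, let

$$S(y)z=z+\Big(\sum_{j\ge1}2^{-j}y_jz_j\Big)e_0 .$$

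These operators and their inverses are uniformly bounded, and $e_2^{\rm one}(S)=0$. Among $2m$ orthonormal functions, at least one has distance $1/\sqrt2$ or more from any given $m$-dimensional space. Applying this to $\sqrt3y_1,\dots,\sqrt3y_{2m}$ gives $e_m^{\rm all}(S)\ge4^{-m}/\sqrt6>0$ for every $m\ge1$.

## 7 Conclusions

The hope expressed in [14] is justified for learned features. Training for one control can reduce their number from order $n^2$ to $n$, and under Assumption 3.1 no larger reduction is possible. For polynomial expansions the worst-case gain is only a constant factor. One-shot training also need not be repeated indefinitely: $O(n)$ well-chosen trainings, or $O(n\log(1/\varepsilon))$ trainings at arbitrary failing controls, reduce all later control problems to convex ones.

Our results count features and trainings in the population norm. They do not bound the cost of a single nonconvex training or the sampling error, and the selection in Theorem 5.3 is an existence statement. The proofs rely on the linear dependence of the state on the control, and we do not know whether a version holds for semilinear equations.
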